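\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{assump}{Assumption}

\newcommand{\sR}{\mathbb{R}}
\newcommand{\sZ}{\mathbb{Z}}
\newcommand{\sT}{\mathbb{T}}
\newcommand{\fD}{\mathcal{D}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\fP}{\mathcal{P}}
\newcommand{\fA}{\mathcal{A}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\RD}{R_{\mathcal{D}}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\csch}{csch}
\DeclareMathOperator{\sech}{sech}
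\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{On the exact smoothness thresholds for generalization\\
in the linear frequency principle model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Linear Frequency-Principle (LFP) model describes a wide two-layer neural network, trained to zero loss, as the interpolant of least FP-norm. Its generalization bound requires the target to have finite FP-norm. For tanh networks with Gaussian weights, this means that the Fourier coefficients of the target must decay like $\exp(-\kappa\abs{k}^{2/3})$. We determine how far this hypothesis can be relaxed for noiseless, independent, uniform samples on the circle. If the expected test error is to stay bounded, the exponent $2/3$ cannot be lowered at all. For almost sure convergence, it can be lowered to any number above $1/3$ and no further. Unless the coefficients of a continuous target decay faster than $\exp(-s\abs{k}^{1/3})$ for all $s$, its test error is almost surely unbounded as the sample grows. Between the two thresholds we compute, for every individual target, the exact exponent of the probability of failure, including its constant. The results hold for the exact neural tangent kernel, and more generally for frequency weights decaying like $\exp(-\kappa\abs{k}^\alpha)$ with $0<\alpha<1$, where the thresholds are $\alpha$ and $\alpha/2$.
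\end{abstract}

\section{Introduction}

Neural networks (NNs) usually learn the low frequencies of a target before the high ones, an observation known as the Frequency Principle (F-Principle) or spectral bias \citep{xu2019,rahaman2019}. In the neural tangent kernel (NTK) regime \citep{jacot2018}, \citet{luo2020} turned it into a quantitative model, the Linear Frequency-Principle (LFP) model. Frequency $k$ evolves at a rate $\gamma(k)^2$ determined by the activation function and the initialization. Training on $n$ samples converges to the interpolant $h_n$ of least FP-norm $\norm{h}_\gamma=(\sum_k\gamma(k)^{-2}\abs{\hat h(k)}^2)^{1/2}$. Their Theorem~3 bounds the population risk of $h_n$, with probability $1-\delta$, by a quantity of order $\sqrt{\log(4/\delta)/n}$, provided that the target $f$ has finite FP-norm.

For a smooth activation function this proviso is severe. With tanh and Gaussian weights, $\gamma(k)$ decays like $\exp(-\kappa\abs{k}^{2/3})$, so even a $C^\infty$ target may have infinite FP-norm. The bound then predicts neither success nor failure. Since the labels are exact and the network prefers low frequencies, one might expect such a target simply to be learned more slowly.

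In this work we show that this expectation is false, and we find the limits to which the hypothesis can be relaxed. We take independent uniform samples on the circle, so that there is no noise, no boundary and no region of low density. For weights $\gamma(k)\approx\exp(-\kappa\abs{k}^\alpha)$ with $0<\alpha<1$, the outcome is governed by the decay rates
\begin{equation}\label{eq:s}
    s_\beta(f):=\liminf_{k\to\infty}\;k^{-\beta}\log\frac{1}{\abs{\hat f(k)}}\in[0,\infty].
\end{equation}
Our main result is an identity. For every continuous $f$, every tolerance $t>0$ and every $\beta\in(\alpha/2,\alpha)$,
\begin{equation}\label{eq:main}
    \liminf_{n\to\infty}\frac{-\log\Prob\bigl(\norm{h_n-f}_2^2>t\bigr)}{(n/2)^{2\beta-\alpha}}
    =\frac{\pi^2}{56\,\zeta(3)\,\kappa\alpha}\;s_\beta(f)^2 ,
\end{equation}
where $\zeta$ is the Riemann zeta function. The lower endpoint $\beta=\alpha/2$ is the threshold for almost sure convergence, and the upper endpoint $\beta=\alpha$ is the threshold for bounded expected risk. These statements are Theorems~\ref{thm:exact}, \ref{thm:as} and \ref{thm:mean}. Table~\ref{tab:regimes} illustrates them for tanh networks. The lower bounds apply to every target that lacks the required smoothness. For instance, the test error of an infinitely wide tanh network on $\abs{\sin x}$ is almost surely unbounded in $n$.

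\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Exponent of the target & FP-norm & Risk, almost surely & Expected risk\\
\midrule
$\beta>2/3$ & finite & tends to $0$ & tends to $0$\\
$1/3<\beta<2/3$ & infinite & tends to $0$ & unbounded\\
$0<\beta\le 1/3$ & infinite & unbounded & unbounded\\
\bottomrule
\end{tabular}
\caption{A wide tanh network with Gaussian weights, trained on noiseless uniform samples of the $C^\infty$ target $\sum_{k\ge1}\exp(-k^\beta)\cos kx$.}\label{tab:regimes}
\end{table}

The proofs follow one idea. Near the Nyquist frequency $n/2$, the FP-norm resembles the norm of functions analytic in a strip of width $\tau\asymp n^{\alpha-1}$. A window of length $\tau$ contains about $n^\alpha$ samples, and this number fluctuates by about $n^{\alpha/2}$. A residual in a crowded window is amplified, exponentially in the fluctuation, in a nearby sparse window. So the interpolants can stay bounded only if the residuals are extremely small, and small residuals force the target to be smooth.

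Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:blaschke} reduces the LFP solution to a random Blaschke product. Section~\ref{sec:bounds} proves an \textit{a priori} bound for targets of infinite FP-norm, together with its converse. Section~\ref{sec:main} derives the three theorems and applies them to tanh networks, and Section~\ref{sec:discussion} discusses consequences and limitations.

\section{Related works}\label{sec:related}

Interpolation of targets outside the native space of a kernel has mostly been studied for Sobolev kernels and quasi-uniform nodes, where rough targets are still recovered \citep{narcowich2006}. \citet{ehring2025} extend this to $L^2$ convergence for all continuous targets, and name infinitely smooth kernels as a direction for further work. For random noiseless data, \citet{long2024} obtain nearly optimal rates outside the native space when the ridge parameter is tuned. Inverse theorems for finitely smooth kernels deduce smoothness of the target from a rate of convergence \citep{schaback2002,wenzel2026}. Our converse assumes no convergence. It deduces smoothness from boundedness of the interpolants in $L^2$.

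Several works prove that kernel interpolation is inconsistent in fixed dimension \citep{rakhlin2019,li2023,haas2023}. Their lower bounds come from label noise. Large deviations of the risk of high-dimensional interpolators are studied by \citet{zhu2026}.

Divergence on exact data is classical under the name of Runge. It has been analyzed by potential theory for Gaussian kernels on an interval \citep{platte2005}, and \citet{platte2011} show that fast approximation from equispaced points of an interval must be unstable. \citet{wein2026} consider overparameterized polynomial interpolation. On the circle, \citet{austin2017} prove that trigonometric interpolation at moderately perturbed equispaced points converges for all $C^2$ targets. The divergence found here is caused by the fluctuations of an independent sample. To our knowledge, neither the two thresholds nor the identity \eqref{eq:main} has appeared before.

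We use several established tools. Blaschke products and the Green potential of a strip are standard in the optimal recovery of analytic functions \citep{osipenko2000,tanaka2017}. The update formula \eqref{eq:update} underlies the Newton basis \citep{muller2009}. Lemma~\ref{lem:local} adapts the dyadic argument of \citet{campanato1964}, and the change of measure in Proposition~\ref{prop:converse} is the usual method for large deviation lower bounds. Stretched exponential upper bounds for the spectrum of the tanh NTK are given by \citet{murray2023}. We need a two-sided estimate, which is computed in Appendix~\ref{app:tanh}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setup}

Let $\sT=\sR/2\pi\sZ$ and let $\fD$ be the uniform distribution on $\sT$. We write $\norm{\cdot}_2$ for the norm of $L^2(\fD)$, $\norm{\cdot}_\infty$ for the supremum over real arguments, $\avg_I$ for the average over an interval $I$, and $\hat h(k)=\Exp_{x\sim\fD}\,h(x)\E^{-\I kx}$. The following assumption is in force throughout.

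\begin{assump}\label{assump}
The weight $\gamma:\sZ\to(0,\infty]$ is even, and there are $0<\alpha<1$ and $\kappa,A>0$ such that
\[
    \abs{\log\gamma(k)+\kappa k^\alpha}\le Ak^{\alpha/2}\qquad\text{for all }k\ge1 .
\]
\end{assump}

The FP-space $\fF_\gamma$ consists of the real $h\in L^2(\fD)$ with $\norm{h}_\gamma^2=\sum_k\gamma(k)^{-2}\abs{\hat h(k)}^2<\infty$. Its elements are smooth. As in \citet{luo2020}, we allow $\gamma(0)=\infty$, in which case constants are not penalized.

Let $X\subset\sT$ be finite and nonempty. For a function $F$, let $\fP_XF$ be the element of $\fF_\gamma$ of least FP-norm that agrees with $F$ on $X$. The functions of $\fF_\gamma$ vanishing on $X$ form a Hilbert space under $\norm{\cdot}_\gamma$, and for $F\in\fF_\gamma$ the difference $F-\fP_XF$ is the orthogonal projection of $F$ onto this space. Hence $\fP_X$ is well defined and linear, and
\begin{equation}\label{eq:proj}
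    \norm{\fP_XF}_\gamma\le\norm{F}_\gamma,\qquad \norm{F-\fP_XF}_\gamma\le\norm{F}_\gamma .
\end{equation}

The target $f:\sT\to\sR$ is always continuous, and $h_X:=\fP_Xf$. Let $x_1,x_2,\dots$ be independent samples from $\fD$. We put $h_n:=h_{\{x_1,\dots,x_n\}}$ and study the population risk $\RD(h_n)=\norm{h_n-f}_2^2$. By \citet[Section~5]{luo2020}, $h_n$ is the long-time limit of the LFP dynamics started from the zero function. For a continuous initial output $h_{\rm ini}$, one replaces $f$ by $f-h_{\rm ini}$.

For $y\notin X$, the cardinal function $\ell_{X,y}$ is the function of least FP-norm that vanishes on $X$ and equals $1$ at $y$. Since $\fP_{X\cup\{y\}}h_X=h_X$, linearity gives
\begin{equation}\label{eq:update}
    h_{X\cup\{y\}}-h_X=\bigl(f(y)-h_X(y)\bigr)\,\ell_{X,y}.
\end{equation}

Positive constants $c,C$ depend only on $\gamma$ and may change from line to line. Subscripts, as in $C_R$ and $C_\eps$, show further dependence. All estimates are asserted for sufficiently large $n$.

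\subsection{Two inequalities for analytic functions}

For $\tau>0$, let $S=\{z:\abs{\im z}\le\tau\}$ and $\norm{g}_S=\sup_S\abs{g}$.

\begin{lem}[Propagation of smallness]\label{lem:propagation}
Let $g$ be analytic near $S$ and bounded on $S$. Let $y\in\sR$ with $g(y)\ne0$, and let $R\ge1$. For every interval $I\subset[y-R\tau,y+R\tau]$ of length $\tau/R$,
\[
    \avg_I\log\frac{\norm{g}_S}{\abs{g}}\le C_R\log\frac{\norm{g}_S}{\abs{g(y)}} .
\]
\end{lem}
\begin{proof}
By scaling we may take $\tau=1$ and $y=0$. The function $w=\log(\norm{g}_S/\abs{g})$ is nonnegative and superharmonic, so it dominates its Poisson integral in every substrip. The strip $\abs{\im z}<1/2$ gives $w(0)\ge c\int_0^1w(t+\I/2)\D t$. Thus $w(z_*)\le Cw(0)$ for some $z_*\in[0,1]+\I/2$. The strip $0<\im z<1$ then gives $w(z_*)\ge c_R\int_{-R}^Rw(t)\D t$.
\end{proof}

\begin{lem}[Removing an exceptional set]\label{lem:remez}
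Let $0<\eps\le1/100$ and $K=(100/\eps)^2$. Let $u$ be sufficiently large in terms of $\eps$, and put $\rho=u/n$. Suppose that $F$ is a real trigonometric polynomial of degree at most $2n$ with $\norm{F}_\infty\le2\E^{2u}$, and that $\abs{F}\le2\E^{-(1-6\eps)u}$ on $[x-\rho,x+\rho]$ outside a set of measure at most $2\rho/K$. Then $\abs{F}\le\E^{-(1-7\eps)u}$ on all of $[x-\rho,x+\rho]$.
\end{lem}
\begin{proof}
We use the Remez inequality \citep[Theorem~5.1.1]{borwein1995}. If a polynomial of degree at most $d$ is bounded by $1$ on an interval, outside a fraction $\delta\le1/4$ of it, then on the whole interval it is bounded by
\[
    T_d\Bigl(\frac{1+\delta}{1-\delta}\Bigr)\le\Bigl(\frac{1+\sqrt\delta}{1-\sqrt\delta}\Bigr)^d\le\E^{3d\sqrt\delta},
\]
where $T_d$ is the Chebyshev polynomial. Let $m=\lceil15u\rceil$ and let $P$ be the Taylor polynomial of $F$ at $x$ of degree $m-1$. Bernstein's inequality $\norm{F^{(m)}}_\infty\le(2n)^m\norm{F}_\infty$ gives, on our interval,
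\[
    \abs{F-P}\le2\E^{2u}(2\E u/m)^m\le2\E^{-13u}.
\]
The Remez inequality with $\delta=1/K$ now gives $\abs{P}\le3\exp(0.45\,\eps u-(1-6\eps)u)$ there, and the claim follows.
\end{proof}

\section{Reduction of the LFP solution to a random Blaschke product}\label{sec:blaschke}

In this section we show that a function of the FP-space which vanishes on the sample is, up to a negligible remainder, a multiple of a Blaschke product. We also compute the fluctuations of that product.

\subsection{Linearizing the FP-norm at the Nyquist frequency}

The concave function $U(t)=\kappa t^\alpha+At^{\alpha/2}$ satisfies $\gamma(k)^{-1}\le\E^{U(k)}$ for $k\ge1$. Let $\nu+\tau t$ be its tangent line at $t=n/2$. From now on the strip $S$ has this half-width $\tau$. We set
\begin{equation}\label{eq:scales}
    \mu:=\frac{n\tau}{2}=(1+o(1))\,\kappa\alpha\Bigl(\frac n2\Bigr)^\alpha,\qquad
    v=v_n:=\frac{28\,\zeta(3)}{\pi^2}\,\kappa\alpha\Bigl(\frac n2\Bigr)^\alpha,\qquad
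    \norm{h}_*:=\E^{-\nu}\norm{h}_\gamma .
\end{equation}
Note that $\tau\to0$ and $\nu\to\infty$. By concavity, $\gamma(k)^{-1}\le\E^{\nu+\tau\abs{k}}$ for all $k$. If $F$ is periodic and analytic near $S$, Parseval's identity on the two boundary lines gives
\begin{equation}\label{eq:hardy}
    \norm{F}_*^2\le\sum_k\E^{2\tau\abs{k}}\abs{\hat F(k)}^2\le2\norm{F}_S^2 .
\end{equation}

We call a number $\Delta$ \emph{admissible} if $C_0\sqrt{\mu\log n}\le\Delta\le c_0\mu$, and we then put
\[
    E:=\sqrt\mu+\Delta^2/\mu .
\]
Here $C_0$ is large and $c_0\le1/12$ is small. Both depend only on $\gamma$, and the constants $C$ in this section do not depend on them. We have $\log n=o(E)$, so powers of $n$ can be absorbed into $\E^{CE}$. Also $E\le(c_0+o(1))\Delta$.

\begin{lem}[Truncation]\label{lem:trunc}
Let $\Delta$ be admissible, and let $\Pi h$ be the Fourier partial sum of $h\in\fF_\gamma$ over $\abs{k}\le N:=(1+6\Delta/\mu)\,n/2$. Then
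\[
    \norm{h-\Pi h}_\infty\le\E^{CE-6\Delta-\mu}\norm{h}_*,\qquad
    \norm{\Pi h}_S\le\E^{CE}\bigl(\norm{h}_*+\E^{\mu-6\Delta}\norm{h}_2\bigr).
\]
\end{lem}
\begin{proof}
If $\abs{\tau t-\mu}\le6\Delta$, then $t\in[n/4,3n/4]$. On this interval $\abs{U''}\le Cn^{\alpha-2}\le C\tau^2/\mu$. Taylor's formula therefore gives
\begin{equation}\label{eq:tangent}
    \kappa t^\alpha-At^{\alpha/2}\ge\nu+\tau t-CE\qquad\text{whenever }\abs{\tau t-\mu}\le6\Delta .
\end{equation}
The function $\kappa t^\alpha-At^{\alpha/2}-\log t$ is increasing for large $t$, and $\tau N=\mu+6\Delta$. Hence $\gamma(k)\le(N/\abs{k})\,\E^{CE-\nu-\mu-6\Delta}$ for $\abs{k}>N$. The first estimate follows by the Cauchy--Schwarz inequality.

For the second, $\norm{\Pi h}_S\le\sum_{\abs{k}\le N}\E^{\tau\abs{k}}\abs{\hat h(k)}$, a sum of at most $2n$ terms. A term with $\tau\abs{k}\le\mu-6\Delta$ is at most $\E^{\mu-6\Delta}\norm{h}_2$. Any other term is at most $\E^{\tau\abs{k}}\gamma(k)\norm{h}_\gamma\le\E^{CE}\norm{h}_*$, by \eqref{eq:tangent}.
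\end{proof}

\subsection{The Blaschke product of the sample}

Let $\phi(z)=\tanh(\pi z/4\tau)$ and
\[
    \omega(z)=\phi(z)\prod_{m\ge1}\phi(2\pi m+z)\,\phi(2\pi m-z).
\]
This function is analytic for $\abs{\im z}<2\tau$ and real on $\sR$. It satisfies $\omega(z+2\pi)=-\omega(z)$, with $\abs{\omega}\le1$ on $S$ and $\abs{\omega}=1$ on $\partial S$. Its zeros in $S$ are simple and lie at $2\pi\sZ$. On the real line,
\[
    G(x):=-\log\abs{\omega(x)}=\sum_{m\in\sZ}g_0\Bigl(\frac{x+2\pi m}{\tau}\Bigr),\qquad g_0(t):=\log\coth\frac{\pi\abs{t}}{4}.
\]
The function $G$ is positive, even, periodic and convex on $(0,2\pi)$. It is therefore decreasing on $(0,\pi]$. On $[-\pi,\pi]$ we have $G(x)=g_0(x/\tau)+O(\E^{-1/\tau})$.

The substitution $s=\log\coth t$ gives, for $p=1,2$,
\[
    \int_0^\infty(\log\coth t)^p\D t=\int_0^\infty\frac{s^p}{2\sinh s}\D s=p!\sum_{j=1,3,5,\dots}j^{-p-1}.
\]
Thus $\int_\sR g_0=\pi$ and $\int_\sR g_0^2=14\zeta(3)/\pi$. Moreover $g_0^3\E^{g_0/2}$ is integrable. With expectations under $\fD$, it follows that
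\begin{equation}\label{eq:moments}
    n\Exp G=\mu,\qquad 2n\Exp G^2\sim\frac{n\tau}{2\pi}\cdot2\int_\sR g_0^2\sim v,\qquad n\Exp\bigl[G^3\E^{G/2}\bigr]\le C\mu .
\end{equation}

For a set $X=\{x_1,\dots,x_n\}$ of distinct points, define
\[
    B(z)=\prod_{i}\omega(z-x_i),\qquad B_j(z)=\prod_{i\ne j}\omega(z-x_i),\qquad
    \Phi(x)=\mu+\log\abs{B(x)}=\mu-\sum_iG(x-x_i),
\]
\[
    \Phi^+=\mu+\max_j\log\norm{B_j}_\infty,\qquad\Phi^-=\mu+\min_j\log\abs{B_j(x_j)} .
\]
Clearly $\Phi^-\le\Phi^+$, and $\Phi\le\Phi^+$ on $\sR$. We say that $X$ is \emph{$\Delta$-regular} if $-\Delta\le\Phi^-$ and $\Phi^+\le\Delta$.

\begin{lem}[Moderate deviations]\label{lem:dev}
Let $X\sim\fD^n$ and fix $y\in\sT$. Uniformly for $0<t\le v/2$, each of $\Phi^+$, $-\Phi^-$, $\Phi^+-\Phi^-$ and $-\Phi(y)$ exceeds $t$ with probability at most
\[
    n^C\exp\Bigl(-\frac{t^2}{2v}\Bigl(1-o(1)-\frac{Ct}{\mu}\Bigr)\Bigr).
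\]
In particular, for admissible $\Delta$,
\begin{equation}\label{eq:regular}
    \Prob\bigl(X\text{ is not $\Delta$-regular, or }\Phi(y)<-\Delta\bigr)\le\exp(-\Delta^2/4v).
\end{equation}
\end{lem}
\begin{proof}
Divide $\sT$ into $n$ equal arcs. For an arc $I$ with centre $c_I$, put
\[
    G_I(x')=\inf_{x\in I}G(x-x')=G\bigl(\min\{\operatorname{dist}(x',c_I)+\pi/n,\ \pi\}\bigr).
\]
Then $0\le G_I\le G(\cdot-c_I)$ and $G_I\le C\log n$. Also $n\Exp G_I\ge\mu-\frac{n}{2\pi}\int_{-\pi/n}^{\pi/n}G\ge\mu-C\log n$. By the definitions,
\[
    \Phi^+\le C\log n+\max_I\Bigl(\mu-\sum_iG_I(x_i)\Bigr),\qquad
    -\Phi^-=\max_j\Bigl(\sum_{i\ne j}G(x_j-x_i)-\mu\Bigr).
\]
So each of the four variables is at most $C\log n$ plus a maximum of at most $n^2$ sums $\sum_iZ(x_i)$. In the four cases, $Z$ is respectively
\[
    \frac\tau2-G_I,\qquad G(x_j-\cdot)-\frac\tau2,\qquad G(x_j-\cdot)-G_I,\qquad G(y-\cdot)-\frac\tau2 .
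\]
When $x_j$ appears, we omit $i=j$ and condition on $x_j$, so that the summands are independent.

In each case $Z$ is a difference of two nonnegative terms, and $\abs{Z}$ is at most the larger of them. By \eqref{eq:moments},
\[
    n\Exp Z\le C\log n,\qquad n\Exp Z^2\le(1+o(1))v,\qquad n\Exp\bigl[\abs{Z}^3\E^{\abs{Z}/2}\bigr]\le C\mu .
\]
Since $\E^s\le1+s+s^2/2+\abs{s}^3\E^{\abs{s}}$, we obtain for $0<\lambda\le1/2$
\[
    \log\Exp\exp\Bigl(\lambda\sum_iZ(x_i)\Bigr)\le C\log n+(1+o(1))\frac{\lambda^2v}{2}+C\lambda^3\mu .
\]
Markov's inequality with $\lambda=t/v$ and a union bound prove the first claim. It implies \eqref{eq:regular} when $C_0$ is large and $c_0$ is small.
\end{proof}

\subsection{Factorization}

Let $\chi_m(z)=1$ for even $m$ and $\chi_m(z)=\cos(z/2)$ for odd $m$. The functions
\[
    L_j(z)=\chi_{n-1}(z-x_j)\,B_j(z)/B_j(x_j)
\]
are periodic and satisfy $L_j(x_i)=\delta_{ij}$. By their definition and \eqref{eq:hardy},
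\begin{equation}\label{eq:lagrange}
    \norm{L_j}_\infty\le\E^{\Phi^+-\Phi^-},\qquad\norm{L_j}_S\le2\E^{\mu-\Phi^-},\qquad\norm{L_j}_*\le3\E^{\mu-\Phi^-}.
\end{equation}

\begin{lem}[Factorization]\label{lem:factor}
Let $\Delta$ be admissible and let $X$ be $\Delta$-regular. If $h\in\fF_\gamma$ vanishes on $X$, then $h=Bg+r$ on $\sR$, where $g$ is analytic near $S$ and
\begin{equation}\label{eq:factor}
    \norm{g}_S\le\E^{CE}\bigl(\norm{h}_*+\E^{\mu-6\Delta}\norm{h}_2\bigr),\qquad
    \norm{r}_\infty\le\E^{-3\Delta-\mu}\norm{h}_* .
\end{equation}
Moreover,
\begin{equation}\label{eq:zeros}
    \norm{h}_\infty\le\E^{CE+\Phi^+-\mu}\norm{h}_* .
\end{equation}
\end{lem}
\begin{proof}
The function $F=\Pi h-\sum_j(\Pi h)(x_j)L_j$ is periodic and vanishes on $X$. Hence $g=F/B$ is analytic near $S$. Since $\abs{g}$ is periodic and $\abs{B}=1$ on $\partial S$, the maximum principle gives $\norm{g}_S=\norm{F}_S$.

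Because $h(x_j)=0$, Lemma~\ref{lem:trunc} gives $\abs{(\Pi h)(x_j)}\le\E^{CE-6\Delta-\mu}\norm{h}_*$. The bound on $g$ follows from \eqref{eq:lagrange} and the second estimate of that lemma. For $r=h-F$ we get
\[
    \norm{r}_\infty\le(1+n\E^{2\Delta})\,\E^{CE-6\Delta-\mu}\norm{h}_*\le\E^{CE-4\Delta-\mu}\norm{h}_* .
\]
We take $c_0$ so small that $CE\le\Delta$ for the constants in these two bounds. This proves \eqref{eq:factor}.

Finally, $\norm{B}_\infty\le\E^{\Phi^+-\mu}$ and $\abs{\Phi^+}\le\Delta$, so
\[
    \norm{h}_\infty\le\E^{CE+\Phi^+-\mu}\norm{h}_*+\E^{-4\Delta}\norm{h}_\infty+\E^{\Phi^+-\mu}\norm{h}_* .
\]
Moving the middle term to the left gives \eqref{eq:zeros}.
\end{proof}

\section{An \textit{a priori} bound beyond the FP-space and its converse}\label{sec:bounds}

We first show that the part of the target beyond the Nyquist frequency is amplified by at most about $\exp(\Phi^+-\Phi^-)$. We then show that no target can avoid this amplification.

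\subsection{The \textit{a priori} bound}

\begin{prop}\label{prop:direct}
Let $\Delta$ be admissible and let $X$ be $\Delta$-regular. For $0<\eps<1$, let $f_\eps$ be the Fourier partial sum of $f$ over $\abs{k}\le(1-\eps)n/2$. Then
\[
    \norm{h_X-f}_\infty\le\E^{CE}\Bigl(\E^{\Phi^+-\Phi^-}\norm{f-f_\eps}_\infty+\E^{\Delta-\eps\mu}\norm{f}_2\Bigr).
\]
\end{prop}
\begin{proof}
The function $F=f_\eps+\sum_j(f-f_\eps)(x_j)L_j$ agrees with $f$ on $X$, so $h_X=\fP_XF$. By \eqref{eq:hardy} and \eqref{eq:lagrange},
\begin{align*}
    \norm{F-f}_\infty&\le\bigl(1+n\E^{\Phi^+-\Phi^-}\bigr)\norm{f-f_\eps}_\infty,\\
    \norm{F}_*&\le\E^{(1-\eps)\mu}\norm{f}_2+3n\E^{\mu-\Phi^-}\norm{f-f_\eps}_\infty .
\end{align*}
The difference $F-h_X$ vanishes on $X$, and $\norm{F-h_X}_*\le\norm{F}_*$ by \eqref{eq:proj}. Applying \eqref{eq:zeros} to it completes the proof.
\end{proof}

\subsection{Two lemmas for the converse}

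The first lemma says that a cardinal function placed where $\Phi$ is low must be large where $\Phi$ is high.

\begin{lem}[Growth of cardinal functions]\label{lem:cardinal}
Let $\Delta$ be admissible, let $X$ be $\Delta$-regular, and suppose that $\Phi(y)\ge-\Delta$. Fix $R\ge1$. For every interval $I\subset[y-R\tau,y+R\tau]$ of length $\tau/R$,
\[
    \log\bigl(1+\norm{\ell_{X,y}}_2\bigr)\ge\avg_I\Phi-\Phi(y)-C_RE .
\]
\end{lem}
\begin{proof}
Write $\ell=\ell_{X,y}$ and $M=1/\abs{B(y)}=\E^{\mu-\Phi(y)}$, so that $\E^{\mu-\Delta}\le M\le\E^{\mu+\Delta}$. The right-hand side of the claim is at most $2\Delta$, so we may assume that $\norm{\ell}_2\le\E^{2\Delta}$. Comparing $\ell$ with $\chi_n(\cdot-y)B/B(y)$ and using \eqref{eq:hardy}, we get $\norm{\ell}_*\le3M$.

Lemma~\ref{lem:factor} now gives $\ell=Bg+r$ with $\norm{g}_S\le\E^{CE}M$ and $\norm{r}_\infty\le3\E^{-2\Delta}\le1/2$. Since $\ell(y)=1$, we have $\abs{g(y)}\ge M/2$. Lemma~\ref{lem:propagation} yields $\avg_I\log\abs{g}\ge\log M-C_RE$. By Jensen's inequality,
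\[
    \norm{\ell}_2+\frac12\ge\norm{Bg}_2\ge\Bigl(\frac{\abs{I}}{2\pi}\Bigr)^{1/2}\exp\bigl(\avg_I\log\abs{Bg}\bigr)
    \ge\exp\bigl(\avg_I\Phi-\Phi(y)-C_RE\bigr).\qedhere
\]
\end{proof}

The second lemma recovers Fourier decay, with almost no loss in the constant, from approximations that are accurate only on most of a short interval.

\begin{lem}[From local approximation to Fourier decay]\label{lem:local}
Let $0<\eps\le1/100$ and $K=(100/\eps)^2$. Let $u_n=s(n/2)^\beta$ with $s>0$ and $0<\beta<1$, and put $\rho_n=u_n/n$. Suppose that for all large $n$ and all $x$ there is a real trigonometric polynomial $p_{n,x}$ of degree at most $(1+\eps)n/2$ such that $\norm{p_{n,x}}_\infty\le\E^{u_n}$ and
\[
    \abs{f-p_{n,x}}\le\E^{-(1-6\eps)u_n}\quad\text{on }[x-K\rho_n,x+K\rho_n],\text{ outside a set of measure at most }\rho_n/K .
\]
Then $s_\beta(f)\ge(1-9\eps)s$.
\end{lem}
\begin{proof}
Put $\delta_n=\E^{-(1-7\eps)u_n}$.

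1. The centre of the interval. We have $u_n\le u_{2n}\le2u_n$ and $\rho_n/2\le\rho_{2n}\le\rho_n$. So Lemma~\ref{lem:remez} applies to $p_{2n,x}-p_{n,x}$, and bounds it by $\delta_n$ on $[x-\rho_n,x+\rho_n]$. Let $n_i=2^in$, and choose $y_i$ within $\rho_{n_i}$ of $x$ with $\abs{f(y_i)-p_{n_i,x}(y_i)}\le\delta_{n_i}$. Telescoping gives
\[
    \abs{f(y_i)-p_{n,x}(y_i)}\le\sum_{j=0}^i\delta_{n_j}\le2\delta_n .
\]
Since $y_i\to x$ and $f$ is continuous, $\abs{f(x)-p_{n,x}(x)}\le2\delta_n$ for every $x$.

2. The other points. If $\abs{y-x}\le(K-1)\rho_n$, then Lemma~\ref{lem:remez} applies to $p_{n,x}-p_{n,y}$ on $[y-\rho_n,y+\rho_n]$. Together with Step~1 at $y$, this gives
\begin{equation}\label{eq:uniform}
    \abs{f(y)-p_{n,x}(y)}\le3\delta_n\qquad\text{for }\abs{y-x}\le(K-1)\rho_n .
\end{equation}

3. Filtering. Given a large $k$, take $n=\lfloor2k/(1+2\eps)\rfloor$. Every frequency $j$ of $p_{n,x}$ then has $\abs{j-k}\ge\eps n/2$. Let $Y$ be a sum of $\lceil3u_n\rceil$ independent variables, each uniform on $[-\theta,\theta]$ with $\theta=2\E/(\eps n)$. Then $\abs{Y}\le22\rho_n/\eps\le(K-1)\rho_n$, and
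\[
    \abs{\Exp\,\E^{\I(j-k)Y}}\le(\theta\abs{j-k})^{-\lceil3u_n\rceil}\le\E^{-3u_n}.
\]
By \eqref{eq:uniform}, for every $x$,
\[
    \bigl|\Exp\bigl[f(x+Y)\E^{-\I k(x+Y)}\bigr]\bigr|\le3\delta_n+(2n+1)\E^{u_n}\E^{-3u_n}\le4\delta_n .
\]
Averaging over $x$ gives $\abs{\hat f(k)}\le4\delta_n$. Hence $s_\beta(f)\ge(1-7\eps)(1+2\eps)^{-\beta}s\ge(1-9\eps)s$.
\end{proof}

\subsection{Bounded interpolants force a smooth target}

\begin{prop}\label{prop:converse}
For each $0<\eps\le1/100$ there is $\eta=\eta(\gamma,\eps)>0$ with the following property. Let $u_n=s(n/2)^\beta$, where $s>0$ and $\alpha/2\le\beta\le\alpha$. Suppose that for all large $n$,
\begin{equation}\label{eq:range}
    \eta^{-1}\sqrt{v_n}\le u_n\le\eta v_n
\end{equation}
and
\begin{equation}\label{eq:bounded}
    \Prob\bigl(\norm{h_n}_2>\E^{\eps u_n}\bigr)\le\exp(-u_n^2/2v_n).
\end{equation}
Then $s_\beta(f)\ge(1-9\eps)s$.
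\end{prop}
\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:local}, with $K$ and $\rho_n$ as there. The objects $R$ and $\psi$ below depend only on $\eps$. The number $\eta$ is chosen after them, and $n$ is then taken large. All estimates are uniform in $x$.

Fix $x$, and write
\[
    u=u_n,\qquad\Lambda=\frac{u^2}{2v},\qquad J=[x-K\rho_n,x+K\rho_n],\qquad\Delta=2u+C_0\sqrt{\mu\log n}.
\]
By \eqref{eq:range}, $\Delta$ is admissible for small $\eta$, and
\begin{equation}\label{eq:small}
    \Lambda\ge\frac{1}{2\eta^2},\qquad E\le C\eta u,\qquad\frac\Delta\mu\le C\eta,\qquad\frac{K\rho_n}{\tau}\le CK\eta .
\end{equation}

1. Adding one point. Under $\Prob$, let $X\sim\fD^n$ and let $y$ be independent of $X$ and uniform on $J$. Let $\fA$ be the event that at least one of the following fails:
\begin{equation}\label{eq:good}
    X\text{ is $\Delta$-regular},\quad\Phi(y)\ge-\Delta,\quad\norm{h_X}_2\le\E^{\eps u_n},\quad\norm{h_{X\cup\{y\}}}_2\le\E^{\eps u_{n+1}} .
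\end{equation}
By \eqref{eq:regular} and \eqref{eq:bounded}, the first three conditions fail with total probability at most $\E^{-2\Lambda}+\E^{-\Lambda}$.

For the fourth, consider the law of the unordered set $X\cup\{y\}$. Its density $W$ with respect to $\fD^{n+1}$ is the number of points in $J$ divided by its mean. This number is binomial with mean at least $Ku/\pi\to\infty$, so $\norm{W}_{L^{2/\eps}}\to1$. Since $2\beta\ge\alpha$, the ratio $u_n^2/v_n$ is nondecreasing. H\"older's inequality and \eqref{eq:bounded} at $n+1$ therefore bound the probability of the fourth failure by $2\E^{-(1-\eps/2)\Lambda}$. Thus
\begin{equation}\label{eq:PA}
    \Prob(\fA)\le4\E^{-(1-\eps/2)\Lambda}.
\end{equation}

2. Tilting the sample. For $R\ge4$ let $I_0=[R/2,\,R/2+1/R]$, and put
\[
    z_\xi(t)=g_0(t-\xi)-\avg_{t'\in I_0}g_0(t-t'),\qquad V=2\int_\sR g_0^2 .
\]
As $R\to\infty$ we have $\int z_0^2\to V$. Bounded, compactly supported functions with integral zero are dense in $L^2(\sR)$, and translation is continuous in $L^2(\sR)$. So we can fix $R$, such a function $\psi$, and $\xi_0\in(0,1]$ with
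\[
    \int\psi^2=V,\qquad\int z_\xi\,\psi\ge(1-\eps)V\quad\text{for }\abs{\xi}\le\xi_0 .
\]
Let $I=x+\tau I_0$ and $\lambda=(1-\eps)u/v\le\eta$. Under a new law $\Q$, let the $x_i$ be independent with density $1+\lambda\psi((t-x)/\tau)$, $\abs{t-x}\le\pi$, with respect to $\fD$. The point $y$ remains independent and uniform on $J$. For small $\eta$ this density lies in $[1/2,2]$. By \eqref{eq:small} we may also assume that $\abs{y-x}\le\xi_0\tau$ on $J$, so that $I\subset[y-R\tau,y+R\tau]$.

Fix $y\in J$. We have
\[
    \avg_I\Phi-\Phi(y)=\sum_iZ(x_i),\qquad Z(t)=G(y-t)-\avg_{x'\in I}G(x'-t),
\]
and $Z$ has mean zero under $\fD$. Put $\xi=(y-x)/\tau$. By \eqref{eq:moments}, the mean of the sum under $\Q$ is
\[
    \lambda\frac{n\tau}{2\pi}\Bigl(\int z_\xi\,\psi+o(1)\Bigr)\ge(1-\eps-o(1))\,\lambda v\ge(1-2\eps)u,
\]
and its variance is at most $Cv\le C\eta^2u^2$. By Chebyshev's inequality, the estimate
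\begin{equation}\label{eq:gap}
    \avg_I\Phi-\Phi(y)\ge(1-3\eps)u
\end{equation}
fails with $\Q$-probability at most $C_\eps\eta^2$.

3. The cost of the tilt. The variable $\Theta=\log(\mathrm d\Q/\mathrm d\Prob)$ is a sum of $n$ independent terms. We use $(1+t)\log(1+t)=t+t^2/2+O(\abs{t}^3)$, $\int\psi=0$ and \eqref{eq:moments}. For small $\eta$ they give
\[
    \Exp_\Q\Theta\le\frac{\lambda^2v}{2}\bigl(1+C_\eps\eta+o(1)\bigr)\le\Bigl(1-\frac{3\eps}{2}\Bigr)\Lambda,\qquad
    \operatorname{Var}_\Q\Theta\le C\lambda^2v\le C\Lambda .
\]
Hence $\Q(\Theta>(1-\eps)\Lambda)\le C_\eps/\Lambda\le C_\eps\eta^2$. By \eqref{eq:PA},
\[
    \Q(\fA)\le\E^{(1-\eps)\Lambda}\Prob(\fA)+C_\eps\eta^2\le4\E^{-\eps\Lambda/2}+C_\eps\eta^2 .
\]
For small $\eta$, therefore, \eqref{eq:good} and \eqref{eq:gap} hold together with $\Q$-probability at least $1-1/(2K^2)$. By Fubini's theorem there is one set $X$ of $n$ distinct points for which they hold for all $y\in J$ outside a set of measure $\abs{J}/(2K^2)=\rho_n/K$. Fix this $X$.

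4. The residual is small. For each of these $y$, Lemma~\ref{lem:cardinal}, \eqref{eq:gap} and \eqref{eq:small} give $\norm{\ell_{X,y}}_2\ge\E^{(1-4\eps)u}$, provided that $\eta$ is small. Since $u_{n+1}-u_n\to0$, the update formula \eqref{eq:update} yields
\[
    \abs{f(y)-h_X(y)}=\frac{\norm{h_{X\cup\{y\}}-h_X}_2}{\norm{\ell_{X,y}}_2}\le3\E^{-(1-5\eps)u}.
\]
Let $p_{n,x}=\Pi h_X$. By \eqref{eq:small} its degree is at most $(1+\eps)n/2$, and $\norm{p_{n,x}}_\infty\le\sqrt{2n+1}\,\norm{h_X}_2\le\E^u$. Comparison with $\sum_jf(x_j)L_j$ gives $\norm{h_X}_*\le3n\E^{\mu+\Delta}\norm{f}_\infty$. So Lemma~\ref{lem:trunc} gives
\[
    \norm{h_X-p_{n,x}}_\infty\le3n\E^{CE-5\Delta}\norm{f}_\infty\le\E^{-u}.
\]
Thus $\abs{f(y)-p_{n,x}(y)}\le\E^{-(1-6\eps)u}$ for all these $y$, and Lemma~\ref{lem:local} applies.
\end{proof}

\section{The exact failure exponent and the two thresholds}\label{sec:main}

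The three theorems now follow by applying Propositions~\ref{prop:direct} and \ref{prop:converse} inside the range $\alpha/2\le\beta\le\alpha$ and at its two ends.

\subsection{The exact failure exponent}

\begin{thm}[Main result: exact trade-off between smoothness and confidence]\label{thm:exact}
Suppose that Assumption~\ref{assump} holds and that $\alpha/2<\beta<\alpha$. For every continuous target $f$ and every $t>0$,
\[
    \liminf_{n\to\infty}\frac{-\log\Prob(\RD(h_n)>t)}{(n/2)^{2\beta-\alpha}}=\frac{\pi^2}{56\,\zeta(3)\,\kappa\alpha}\;s_\beta(f)^2 ,
\]
where the values $0$ and $\infty$ are allowed.
\end{thm}
\begin{proof}
For $s>0$ let $u_n=s(n/2)^\beta$. By \eqref{eq:scales},
\begin{equation}\label{eq:rate}
    \frac{u_n^2}{2v_n}=\frac{\pi^2s^2}{56\,\zeta(3)\,\kappa\alpha}\Bigl(\frac n2\Bigr)^{2\beta-\alpha}.
\end{equation}

1. Upper bound on the probability. Let $0<s<s'<s_\beta(f)$. For a sufficiently small fixed $\eps>0$ we have $\norm{f-f_\eps}_\infty\le\exp(-s'(n/2)^\beta)$ for large $n$. The number $\Delta=2u_n$ is admissible, with $E=o(u_n)$ and $\Delta=o(\mu)$. By Lemma~\ref{lem:dev}, the sample is $\Delta$-regular and satisfies $\Phi^+-\Phi^-\le u_n$, except with probability at most $\exp(-(1-o(1))u_n^2/2v_n)$. For such a sample, Proposition~\ref{prop:direct} gives
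\[
    \norm{h_n-f}_\infty\le\exp\bigl(-(s'-s-o(1))(n/2)^\beta\bigr),
\]
which is eventually below $\sqrt t$. Letting $s$ increase to $s_\beta(f)$ proves the inequality ``$\ge$'', which is trivial if $s_\beta(f)=0$.

2. Lower bound on the probability. Suppose that the $\liminf$ exceeds $\pi^2s^2/(56\zeta(3)\kappa\alpha)$ for some $s>0$. By \eqref{eq:rate}, $\Prob(\RD(h_n)>t)\le\exp(-u_n^2/2v_n)$ for large $n$. Since $\RD(h_n)\le t$ implies $\norm{h_n}_2\le\norm{f}_2+\sqrt t$, condition \eqref{eq:bounded} eventually holds for each $\eps>0$. Condition \eqref{eq:range} eventually holds for each $\eta>0$. Proposition~\ref{prop:converse} with $\eps\to0$ gives $s_\beta(f)\ge s$. This proves ``$\le$''.
\end{proof}

\subsection{The two thresholds}

\begin{thm}[Almost sure threshold]\label{thm:as}
Suppose that Assumption~\ref{assump} holds. There is $M=M(\gamma)$ such that the following statements hold for every continuous target $f$.

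(i) If $\abs{\hat f(k)}\le\exp(-M\sqrt{k^\alpha\log k})$ for all large $k$, then $\norm{h_n-f}_\infty\to0$ almost surely. This applies whenever $s_\beta(f)>0$ for some $\beta>\alpha/2$.

(ii) If $s_{\alpha/2}(f)<\infty$, then almost surely
\[
    \limsup_{n\to\infty}\frac{\log\RD(h_n)}{n^{\alpha/2}}=\infty .
\]

(iii) Almost surely, $\log\RD(h_n)\le M\sqrt{n^\alpha\log n}$ for all large $n$.
\end{thm}
\begin{rmk}
Part (ii) covers every continuous target that is not $C^\infty$, and many that are. Part (iii) shows that the size of the divergence in (ii) is correct up to a factor $\sqrt{\log n}$ in the exponent.
\end{rmk}
\begin{proof}
Take $\Delta=C_1\sqrt{\mu\log n}$, with $C_1\ge C_0$ so large that the bound \eqref{eq:regular} is summable in $n$. By the Borel--Cantelli lemma and Proposition~\ref{prop:direct} with $\eps=1/2$, almost surely, for all large $n$,
\[
    \norm{h_n-f}_\infty\le\E^{C\sqrt{n^\alpha\log n}}\norm{f-f_{1/2}}_\infty+\E^{-\mu/4}\norm{f}_2 .
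\]
This proves (i) for large $M$. It also proves (iii), since $\norm{f-f_{1/2}}_\infty\le n\norm{f}_\infty$.

For (ii), take $\eps=1/100$ and $u_n=s(n/2)^{\alpha/2}$. Here $s$ is any integer larger than $2s_{\alpha/2}(f)$ and large enough for \eqref{eq:range} to hold. The conclusion of Proposition~\ref{prop:converse} is false, so \eqref{eq:bounded} fails for infinitely many $n$. Its right-hand side is a positive constant. Hence the event
\[
    \bigl\{\norm{h_n}_2>\E^{u_n/100}\text{ for infinitely many }n\bigr\}
\]
has positive probability. This event is invariant under finite permutations of the independent, identically distributed sequence $(x_i)$. By the zero--one law of \citet{hewitt1955}, it has probability one. Now let $s\to\infty$.
\end{proof}

\begin{thm}[Threshold for the expected risk]\label{thm:mean}
Suppose that Assumption~\ref{assump} holds. There is $c_*=c_*(\gamma)>0$ such that every continuous target with $s_\alpha(f)<c_*$ satisfies
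\[
    \limsup_{n\to\infty}\frac{\log\Exp\RD(h_n)}{n^\alpha}>0 .
\]
If instead $s_\alpha(f)>\kappa$, then $f\in\fF_\gamma$ and $\Exp\RD(h_n)\to0$.
\end{thm}
\begin{proof}
Take $\eps=1/100$ and $u_n=s(n/2)^\alpha$, with $s>0$ so small that $u_n\le\min\{\eta,1/100\}\,v_n$. Then \eqref{eq:range} holds for large $n$. Put $c_*=s/2$. If $s_\alpha(f)<c_*$, then Proposition~\ref{prop:converse} shows that \eqref{eq:bounded} fails for infinitely many $n$. For those $n$,
\[
    \Exp\norm{h_n}_2^2\ge\exp\Bigl(\frac{u_n}{50}-\frac{u_n^2}{2v_n}\Bigr)\ge\exp\Bigl(\frac{u_n}{100}\Bigr).
\]
The first claim follows from $\RD(h_n)\ge\frac12\norm{h_n}_2^2-\norm{f}_2^2$.

If $s_\alpha(f)>\kappa$, then $f\in\fF_\gamma$ by Assumption~\ref{assump}. The function $f-h_n$ vanishes at $x_1$, so \eqref{eq:proj} and the Cauchy--Schwarz inequality give $\norm{f-h_n}_\infty\le2\norm{f}_\gamma(\sum_{k\ne0}\gamma(k)^2)^{1/2}$. Theorem~\ref{thm:as}(i) and dominated convergence finish the proof.
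\end{proof}

\begin{rmk}
Theorem~\ref{thm:mean} is a converse to Theorem~3 of \citet{luo2020}. Suppose that, for some constant $C_f$, the bound $\RD(h_n)\le C_f\sqrt{\log(4/\delta)/n}$ holds with probability $1-\delta$ for all $n$ and $\delta$. Integrating over $\delta$ bounds the expected risk, so $s_\alpha(f)\ge c_*$. Thus, whatever measure of complexity replaces the FP-norm in such a bound, its finiteness must imply Fourier decay with the same exponent $\alpha$.
\end{rmk}

\subsection{Example: two-layer tanh NNs}

Consider the network $m^{-1/2}\sum_{j=1}^ma_j\tanh(w_j\cdot\mathbf x+b_j)$. Its parameters are initialized independently, with $w\sim\mathcal N(0,\sigma_w^2I_d)$, $b\sim\mathcal N(0,\sigma_b^2)$ and $\Exp a^2=\sigma_a^2<\infty$, where $\sigma_w,\sigma_b>0$. Put $r=\norm{w}$. There are two natural frequency weights.

(a) \emph{The LFP weight.} Take $d=1$ and the multiplier term of the tanh LFP operator \citep[Corollary~2]{luo2020}, at the frequencies $k/2\pi$. Up to a constant factor, it is
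\begin{equation}\label{eq:lfp}
    \gamma(k)^2=\Exp_r\Bigl[\Bigl(\frac1r+\frac{\sigma_a^2k^2}{r^3}\Bigr)\csch^2\frac{\pi k}{2r}\Bigr],\qquad\gamma(0)=\infty .
\end{equation}

(b) \emph{The exact NTK.} Take $d=2$ and inputs $\mathbf x=(\cos x,\sin x)$. With $z=w\cdot\mathbf x+b$ and $z'=w\cdot\mathbf x'+b$, rotation invariance allows us to write the NTK as
\begin{equation}\label{eq:ntk}
    \Exp\bigl[\tanh z\tanh z'\bigr]+\sigma_a^2(1+\mathbf x\cdot\mathbf x')\,\Exp\bigl[\sech^2z\,\sech^2z'\bigr]=\sum_k\gamma(k)^2\E^{\I k(x-x')} .
\end{equation}
The norm of its reproducing kernel Hilbert space is $\norm{\cdot}_\gamma$, so the kernel gradient flow from zero converges to $h_n$. No term of the NTK is dropped here, and $\sigma_b$ need not be large. The same kernel arises for data on a great circle of the unit sphere in any dimension $d\ge2$.

\begin{cor}[Thresholds for tanh networks]
For both \eqref{eq:lfp} and \eqref{eq:ntk}, Theorems~\ref{thm:exact}--\ref{thm:mean} hold with $\alpha=2/3$ and $\kappa=\frac34(\pi/\sigma_w)^{2/3}$. The two thresholds are $1/3$ and $2/3$. For $1/3<\beta<2/3$, every continuous $f$ and every $t>0$,
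\[
    \liminf_{n\to\infty}\frac{-\log\Prob(\RD(h_n)>t)}{(n/2)^{2\beta-2/3}}=\frac{\pi^{4/3}\sigma_w^{2/3}}{28\,\zeta(3)}\;s_\beta(f)^2 .
\]
\end{cor}
\begin{proof}
Lemma~\ref{lem:tanh} in Appendix~\ref{app:tanh} verifies Assumption~\ref{assump} with these values.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have found how far the hypothesis of finite FP-norm can be relaxed for stretched exponential weights. The answer depends on the confidence required. The exponent $\alpha$ is necessary for a bound at all confidence levels, and any exponent above $\alpha/2$ suffices for almost sure convergence. Theorem~\ref{thm:exact} gives the exact trade-off in between. For tanh networks its constant depends on the initialization only through $\sigma_w$, and larger input weights make failure less likely.

A strong preference for low frequencies can therefore harm generalization even when the labels are exact. This effect is missed by learning curves computed from the spectrum alone \citep{bordelon2020,canatar2021}. Without noise or ridge, they predict the expected risk
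\[
    \frac{n}{\sum_kl_k(1-l_k)}\sum_k(1-l_k)^2\abs{\hat f(k)}^2,\qquad l_k=\frac{\gamma(k)^2}{\gamma(k)^2+q},
\]
where $q$ solves $\sum_kl_k=n$. For $\gamma(k)=\exp(-\kappa\abs{k}^\alpha)$ and large $n$, some $l_k$ lies in $[1/3,2/3]$, and $1-l_k\le\E^{-cn^\alpha}$ for $\abs{k}\le n/8$. The prediction thus tends to zero for every Lipschitz target. By Theorem~\ref{thm:mean}, the true expected risk is unbounded whenever $s_\alpha(f)<c_*$.

Our results have several limits. They concern infinite width and infinite training time, and do not apply to early stopping or to a positive ridge. The lower bounds hold along a subsequence of sample sizes, since \eqref{eq:s} may be determined by a sparse set of frequencies. Theorem~\ref{thm:as} leaves a factor $\sqrt{\log k}$ between its two conditions, and Theorem~\ref{thm:mean} does not identify the best constant $c_*$. The polynomial weights of ReLU networks are not covered. Finally, the factorization in Lemma~\ref{lem:factor} is one-dimensional, and we do not know the thresholds for data that fill a domain of higher dimension.

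\appendix
\section{Frequency weights of tanh networks}\label{app:tanh}

\begin{lem}\label{lem:tanh}
The weights \eqref{eq:lfp} and \eqref{eq:ntk} satisfy Assumption~\ref{assump} with $\alpha=2/3$ and $\kappa=\frac34(\pi/\sigma_w)^{2/3}$.
\end{lem}
\begin{proof}
The density of $r$ is proportional to $r^{d-1}\exp(-r^2/2\sigma_w^2)$. The function $\pi k/r+r^2/2\sigma_w^2$ attains its minimum $2\kappa k^{2/3}$ at $r_k=(\pi k\sigma_w^2)^{1/3}$. Its second derivative is at least $\sigma_w^{-2}$ everywhere and at most $3\sigma_w^{-2}$ for $r\ge r_k$. So for each fixed real $p$, Laplace's method gives
\begin{equation}\label{eq:laplace}
    \Exp\bigl[r^p\E^{-\pi k/r}\bigr]=\exp\bigl(-2\kappa k^{2/3}+O(\log k)\bigr).
\end{equation}
The same holds when the expectation is restricted to $r\in[r_k,r_k+1]$. Since $2\E^{-t}\le\csch t\le(2+1/t)\E^{-t}$ for $t>0$, this settles \eqref{eq:lfp}.

For \eqref{eq:ntk}, let $c_k$ and $d_k$ be the Fourier coefficients of $\tanh(r\cos x+b)$ and $\sech^2(r\cos x+b)$. They are real. Averaging over the direction of $w$ gives
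\[
    \gamma(k)^2=\Exp c_k^2+\sigma_a^2\,\Exp\bigl[d_k^2+\tfrac12d_{k-1}^2+\tfrac12d_{k+1}^2\bigr].
\]
Every $\gamma(k)$ is positive, because $c_k=\tanh^{(k)}(b)\,(r/2)^k/k!+O(r^{k+1})$ as $r\to0$, for $k\ge0$. It remains to treat large $k$.

1. Upper bound. Choose $t>0$ with $r\sinh t=\frac\pi2(1-\frac1k)$. For $\abs{\im x}\le t$ we have $\abs{\cosh(r\cos x+b)}\ge\sin(\pi/2k)\ge1/k$. Shifting the contour and using the concavity of $\arsinh$ on $[0,\infty)$, we get
\[
    \abs{c_k}+\abs{d_k}\le Ck^2\E^{-kt}\le Ck^2\exp\Bigl(-(k-1)\arsinh\frac{\pi}{2r}\Bigr).
\]
The exponent is at most $-ck^{3/4}$ if $r\le k^{1/4}$, and at most $-\pi k/2r+Ck^{1/4}$ otherwise. By \eqref{eq:laplace}, $\gamma(k)^2\le\exp(-2\kappa k^{2/3}+Ck^{1/4})$.

2. Lower bound. For real $z$ we have $\tanh z=2\re\sum_{m=1,3,\dots}(z-\I\pi m/2)^{-1}$, with real parts taken termwise. Let $\vartheta_m=\arcsin((\I\pi m/2-b)/r)$, so that $\im\vartheta_m>0$. Apply the identity
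\[
    \sum_kq^{\abs{k}}\E^{\I kx}=\frac{1-q^2}{1-2q\cos x+q^2}\qquad(\abs{q}<1)
\]
with $q=-\I\E^{\I\vartheta_m}$. This gives
\[
    c_k=\frac2r\,\re\sum_{m=1,3,\dots}\frac{\I^{1-k}\E^{\I k\vartheta_m}}{\cos\vartheta_m}\qquad(k\ge1).
\]
Restrict to $r\in[r_k,r_k+1]$ and $\abs{b}\le\pi r/k$, and note that $k/r^3=O(1)$. We have $\abs{\cos\vartheta_m}^2\ge1-b^2/r^2\ge1/2$ and $\im\vartheta_m\ge\arsinh(\pi m/2r)\ge\log(\pi m/r)$. The terms with $m\ge3$ therefore have total modulus at most
\[
    C\exp\Bigl(-(k-2)\arsinh\frac{3\pi}{2r}\Bigr)\sum_{m\ge3}\frac{r^2}{m^2}\le Cr^2\E^{-3\pi k/2r}=o\bigl(\E^{-\pi k/2r}\bigr).
\]
For $m=1$ we have, uniformly, $\cos\vartheta_1=1+o(1)$ and $k\vartheta_1=\I k\arsinh(\pi/2r)-kb/r+o(1)$. As $b$ varies, the phase $kb/r$ covers a full period. Thus $\abs{c_k}\ge cr^{-1}\E^{-\pi k/2r}$ on at least half of the range of $b$, a set of probability at least $cr/k$. The restricted form of \eqref{eq:laplace} gives $\gamma(k)^2\ge\Exp c_k^2\ge\exp(-2\kappa k^{2/3}-C\log k)$.
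\end{proof}

\end{document}
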